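# Sample Requirements of Greedy Decision Tree Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbor algorithm learns planar concepts with boundary length less than $L$, under densities bounded by $B$, to error $\epsilon$ from a number of instances polynomial in $L$, $B$, and $1/\epsilon$. Aha, Kibler, and Albert (1991) gave this guarantee and suspected that the same boundary condition suffices for decision tree algorithms. We show that the guarantee does not extend to trees that choose single-attribute splits greedily by Gini or entropy gain, even if subtrees are afterwards replaced by leaves in the best possible way. In the plane, for $L,B\ge2$ and small $\epsilon$, such trees need $\exp(\Omega((LB/\epsilon)^2))$ noise-free instances in the worst case. A greedy algorithm that avoids very small branches matches this bound up to the constant in the exponent. In three dimensions, no sample size suffices. There is a fixed checkerboard concept such that, for each sample size, some nearly uniform density makes greedy trees almost as inaccurate as guessing, with high probability.

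**Keywords.** Supervised concept learning, decision trees, instance-based learning, learning theory, lower bounds

## 1. Introduction

Stored instances and decision trees can both approximate a concept whose boundary has finite size. For stored instances, a simple algorithm finds a good approximation. Theorem 2 of Aha, Kibler, and Albert (1991) states that their nearest neighbor algorithm, IB1, learns such planar concepts from polynomially many instances under bounded densities. They note that their analysis extends to higher dimensions.

In their Section 2.5, they also voice the suspicion that this boundary condition ensures learnability for other algorithms, among them the decision tree learner C4. However, tree learners choose one split at a time. That an accurate tree exists does not imply that they will find it.

In this article we determine how much of IB1's guarantee survives for trees grown greedily by Gini or entropy gain. Given $n$ instances, we obtain the following results.

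1. In the plane, with boundary length bound $L\ge2$, density bound $B\ge2$, and $n$ large, the worst-case error is at least a constant times $\min(1,LB/\sqrt{\ln n})$.
2. A greedy algorithm with a mild lower limit on branch sizes attains this order.
3. In three or more dimensions, the worst-case error over nearly uniform densities stays close to $1/2$ for every $n$, on a fixed checkerboard concept.

### 1.1. History and related work

The splitting rules we study come from CART (Breiman, Friedman, Olshen, & Stone, 1984) and from ID3 and its successors (Quinlan, 1986, 1996). Their known guarantees assume more than a small boundary. Kearns and Mansour (1999) assume that a weakly predictive split is always available, and we adapt their potential function in Section 4. Other analyses assume an additive target (Scornet, Biau, & Vert, 2015; Klusowski & Tian, 2024) or a sufficient decrease of impurity in every box (Chi, Vossler, Fan, & Lv, 2022; Mazumder & Wang, 2023).

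It has long been known that parity concepts hide from single-attribute tests and that greedy rules can be distracted. The closest predecessor of our construction is a planar example of Devroye, Györfi, and Lugosi (1996, Chapter 20; see also Biau, Devroye, & Lugosi, 2008), in which stripes draw splits away from a checkerboard. It has infinitely many stripes, so its boundary has infinite length and IB1's guarantee does not apply to it.

More recent lower bounds let the number of Boolean attributes grow (Blanc, Lange, & Tan, 2020; Blanc, Lange, Qiao, & Tan, 2021). In particular, Tan, Klusowski, and Balasubramanian (2024) show that greedy trees need $\exp(\Omega(d))$ instances to learn exclusive-or among $d$ attributes. Such a bound is a constant when $d$ is fixed. In fixed dimension, Cattaneo, Klusowski, and Tian (2022) prove slow convergence, but for the error at the worst points of the space. Our bounds concern ordinary misclassification probability, with two or three attributes and boundaries of bounded size.

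### 1.2. Outline of this article

Section 2 defines the task and the algorithms. Section 3 constructs the distributions and proves the lower bounds. Section 4 proves the matching planar upper bound, and Section 5 discusses what remains open.

## 2. Greedy decision tree learning

This section describes the learning task and isolates the property of tree learners that our lower bounds use.

### 2.1. Learning task

The instance space is $[0,1]^d$. An instance is *positive* if it belongs to the concept $C$ and *negative* otherwise. The training set consists of $n$ independent, correctly labeled instances from a distribution $\mu$ with a density. A classifier's *error* is the $\mu$-probability of the set it misclassifies.

Let $\mathcal P(L,B)$ consist of the planar problems in which the boundary of $C$ has length less than $L$ and the density is at most $B$.

**Definition.** An algorithm's *sample requirement* on a class of problems is the least $n_*$ such that, for all $n\ge n_*$ and all problems in the class, its error is below $\epsilon$ with probability at least $1-\delta$.

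Learnability in the sense of Aha et al. requires this number to be polynomial in $1/\epsilon$ and $1/\delta$.

We write $\#Q$ for the number of training instances in $Q$. We use the following form of the binomial tail bound (Okamoto, 1959). For any fixed $Q$ and $x>0$,

$$\Pr\Big(\big|\sqrt{\#Q}-\sqrt{n\mu(Q)}\big|\ge x\Big)\le 2e^{-x^2}.\tag{1}$$

### 2.2. Methodology and framework

Each node of a tree is a box. A *split* divides it into a left part $\{x_i\le v\}$ and a right part $\{x_i>v\}$, each containing at least one training instance. Each leaf carries a label.

Consider a node with $m$ instances, a fraction $p$ of them positive. It is *impure* if $0<p<1$. Suppose that a split of an impure node sends to the left a fraction $a$ of the positives and a fraction $b$ of the negatives. It then sends left a fraction $\alpha=pa+(1-p)b$ of all the instances. Its *gain* is

$$\phi(p)-\alpha\,\phi(p_{\rm left})-(1-\alpha)\,\phi(p_{\rm right}),$$

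where $\phi$ is either the Gini index $p(1-p)$ or the binary entropy. Splits of pure nodes have gain zero.

**Definition.** A split is *central* if each side receives at least $m/4$ instances. For $0<\rho\le1$, a tree is *$\rho$-greedy* if, at each node with at least four leaves below it, the split used has at least $\rho$ times the gain of every central split.

This definition covers several familiar procedures:

1. *Maximizing gain* gives $\rho=1$, however ties are broken.
2. *Imposing a minimum leaf size* preserves $\rho=1$, since central splits are allowed at any node large enough to have four leaves.
3. *Selecting by gain ratio* gives $\rho=1/d$, when each attribute nominates its threshold of highest gain and only nominees of at least average gain compete (Quinlan, 1986, 1996).
4. *Stopping early, replacing subtrees by leaves, and relabeling leaves* preserve the property, even if done with knowledge of $C$ and $\mu$.

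**Definition.** A split's *advantage* is $\Delta=|a-b|$, and its *score* is $\sigma=\Delta/\sqrt{\alpha(1-\alpha)}$.

**Lemma 1.** *If one split of an impure node has at least $\rho$ times the gain of a second, then the score of the first is at least $\sqrt\rho$ times the advantage of the second.*

**Proof.** The Gini gain equals $p^2(1-p)^2\sigma^2$. The entropy gain, in nats, equals $p\,\mathrm{KL}(a\|\alpha)+(1-p)\,\mathrm{KL}(b\|\alpha)$. Since

$$2(u-v)^2\le \mathrm{KL}(u\|v)\le \frac{(u-v)^2}{v(1-v)},$$

it lies between $2p(1-p)\Delta^2$ and $p(1-p)\sigma^2$. In both cases $\kappa\Delta^2\le\text{gain}\le\kappa\sigma^2$, where $\kappa>0$ depends only on the node. ∎

## 3. Misleading the splitting rule

We will correlate an irrelevant attribute weakly with the class at many scales at once. A greedy tree then keeps splitting on that attribute until its nodes have too few instances to reveal the concept. The density can remain nearly uniform because the costs of the different scales add in squares.

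### 3.1. Description of the distributions

Write an instance as $(t,z)$, with $t\in[0,1]$ and $z\in Z=[0,1]^{d-1}$. A *half-space* is a subset of $Z$ of the form $\{z_i\le v\}$ or $\{z_i>v\}$, possibly all of $Z$.

**Definition.** A pattern $s:Z\to\{-1,1\}$ is *$\gamma$-hidden* if $\int_Zs=0$ and $|\int_Hs|\le\gamma\sqrt{\mathrm{vol}(H)}$ for every half-space $H$.

The label of $(t,z)$ will be $s(z)$, and the density will be

$$f(t,z)=1+q(t)s(z)\tag{2}$$

for a function $q:[0,1]\to[-1,1]$. Under (2), $t$ is uniform, and the label is positive with conditional probability $(1+q(t))/2$. Given $t$ and the label $y$, the point $z$ is uniform on $\{s=y\}$.

The next lemma constructs $q$, which we call the *decoy*. Its parameter $\omega$ will be $1$ except in the planar example.

**Lemma 2.** *Let $0<\eta\le1/2$ and $\omega\in\{1,1/2,1/4,\dots\}$. Let $h_0,h_1,\ldots\ge0$ satisfy $\sum h_j^2\le\eta^3/100$. There are a function $q$ and a set $G_0\subseteq[0,(1-\eta)\omega]$ of measure at least $(1-2\eta)\omega$ with these properties.*

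1. *$|q|\le\eta$ on $[0,\omega]$, and $q=-1$ on $(\omega,1]$.*
2. *Suppose that an interval $I$ meets $G_0$, and that $J\subseteq I\cap[0,\omega]$ is a dyadic interval of length $2^{-j}\ge|I|/12$. Then the means of $q$ on the two halves of $J$ differ by $2h_j$.*

**Proof.** Assign values to the dyadic subintervals of $[0,\omega]$, starting with $0$ for $[0,\omega]$ itself. Suppose an interval of length $2^{-j}$ has value $x$. If $|x|\le\eta/2$, give its halves the values $x+h_j$ and $x-h_j$. Otherwise give both halves the value $x$.

Since $h_j\le\eta/2$, these values form a martingale bounded by $\eta$. Let $q$ be its almost everywhere limit on $[0,\omega]$. The mean of $q$ on a dyadic interval is that interval's value. Orthogonality of the increments gives $\int_0^\omega q^2\le\omega\eta^3/100$.

Call the maximal dyadic intervals whose values exceed $\eta/2$ in magnitude *frozen*. By Chebyshev's inequality their total length is at most $\eta\omega/25$. Enlarge each frozen interval 25-fold about its center, and let $G_0$ be the part of $[0,(1-\eta)\omega]$ outside the closed enlargements. It has the stated measure.

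If the interval $J$ in property 2 lay inside a frozen interval $F$, every point of $I$ would be within $12|F|$ of $F$. Then $I$ would miss $G_0$. Hence the halves of $J$ received the values $x\pm h_j$. ∎

### 3.2. Analysis of the splits

#### 3.2.1. Sampling lemma

The tree's nodes depend on the sample, and we must control them down to a constant number of instances. We therefore take a union bound only over intervals containing one fixed point.

**Definition.** Fix an integer $K$. The sample is *typical at $t_0$* if the following holds for every interval $I\subseteq[0,1]$ with $t_0\in I$ and $N=n|I|\ge K$. For every subinterval $I'\subseteq I$, half-space $H$, and label $y$, the set $Q=\{t\in I',\ z\in H,\ s(z)=y\}$ satisfies

$$\big|\sqrt{\#Q}-\sqrt{n\mu(Q)}\big|\le N^{1/8}.$$

**Lemma 3.** *If $K$ is sufficiently large in terms of $d$ and $\eta$, then for every $n$, every density (2), and every $t_0$, the sample is typical at $t_0$ with probability at least $1-\eta$.*

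**Proof.** Fix $N_0=2^iK$ and consider the intervals with $N_0\le N<2N_0$. They lie within $2N_0/n$ of $t_0$. Round the endpoints of $I'$ to multiples of $1/n$, and round the threshold of $H$ to a multiple of $1/N_0$. Rounding inward and outward gives sets $Q_-\subseteq Q\subseteq Q_+$ from a fixed family of $O(dN_0^3)$ sets. Since $f\le2$, we have $n\mu(Q_+\setminus Q_-)\le8$.

By (1), every set in this family has square-root deviation at most $N_0^{1/8}/2$, except with probability $O(dN_0^3)\exp(-N_0^{1/4}/4)$. In that case $Q$ has deviation at most $N_0^{1/8}/2+3\le N^{1/8}$. The sum of the failure probabilities over $i\ge0$ tends to zero as $K$ grows. ∎

#### 3.2.2. Slab theorem

A *slab* is a box $I\times Z$. The *section at $t_0$* is $\{t_0\}\times Z$.

**Theorem 1.** *Fix $d\ge2$, $0<\rho\le1$, and $0<\theta\le1/2$. Put $\eta=\theta^2/3$ and $A=2100/\sqrt\rho$. There is a $K_0$ for which the following holds whenever $K\ge K_0$. Let $s$ be $\gamma$-hidden, let $q$ come from Lemma 2, and draw $n$ instances from (2). Assume that*

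*(i) $h_j\ge A\gamma+(n2^{-j})^{-1/4}$ whenever $n2^{-j}\ge K/12$, and*

*(ii) either $\omega=1$, or else $n\ge K_0$, $\gamma\le(\ln n)^{-1/2}$, and $\omega\ge(\ln n)^{-3/4}$.*

*Then, with probability at least $1-\theta$, there is a set $G\subseteq[0,\omega]$ of measure at least $(1-\theta)\omega$ with this property. In every $\rho$-greedy tree, the section at each $t_0\in G$ lies in a node $I\times Z$ that either has at most three leaves, or has $n|I|<K$ and at most $2K$ instances. In particular, the section meets at most $2K$ leaves.*

**Proof.** Let $G$ be the set of points of $G_0$ at which the sample is typical. By Lemmas 2 and 3, the expected measure of $[0,\omega]\setminus G$ is at most $3\eta\omega=\theta^2\omega$. Markov's inequality gives the stated probability.

Fix $t_0\in G$ and a node $I\times Z$ with $t_0\in I$, $N=n|I|\ge K$, and at least four leaves. We show that its split uses $t$. Let $\pi$ be the smaller of the two class probabilities conditional on this slab, and put $\zeta=N^{1/8}/\sqrt{\pi N}$.

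The middle third of $I$ contains a dyadic interval $J$ with $|J|=2^{-j}\ge|I|/12$. Since $0\notin J$, there are two cases.

- *Case 1: $J\subseteq[0,\omega]$.* The left third of $I$ lies in $[0,\omega]$, where each class has conditional probability at least $1/4$. Thus $\pi\ge1/12$ and $\zeta\le4N^{-3/8}$.
- *Case 2: $J\subseteq[\omega,1]$.* Now $I$ contains $[(1-\eta)\omega,\omega]$, so $\pi\ge\eta\omega/4$ and $N\ge n\eta\omega$. By (ii), $(\gamma+\zeta)/\sqrt\pi$ is as small as we wish when $K_0$ is large.

In both cases we may assume that $\zeta\le1/100$.

First we compare the sample with the distribution. For any split of the slab, let $a_0,b_0$ be the values of $a,b$ under $\mu$. Typicality gives $\sqrt a=(\sqrt{a_0}+e_1)/(1+e_2)$ with $|e_1|,|e_2|\le\zeta$. Therefore

$$|\sqrt a-\sqrt{a_0}|\le4\zeta,\tag{3}$$

and the same holds for $b$, $1-a$, and $1-b$. It follows that $\Delta\ge|a_0-b_0|-16\zeta$. Typicality also gives

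$$\min(p,1-p)\ge\pi\,\frac{(1-\zeta)^2}{(1+\zeta)^2}\ge\frac\pi2,$$

so the node is impure. When the two classes are combined, square-root deviations are at most $\sqrt2N^{1/8}\le\zeta\sqrt N$. A split on $t$ in the middle third of $I$ therefore leaves on each side a fraction at least $(\sqrt{1/3}-\zeta)^2/(1+\zeta)^2>1/4$. Every such split is central.

Next we bound the score of a split on a coordinate of $z$. If $H$ is its left half-space, then $a_0=\int_H(1+s)$ and $b_0=\int_H(1-s)$. Hence

$$|\sqrt{a_0}-\sqrt{b_0}|\le\frac{|a_0-b_0|}{\sqrt{a_0+b_0}}\le\sqrt2\,\gamma .$$

Also $\alpha\ge\frac\pi2(a+b)\ge\frac\pi4(\sqrt a+\sqrt b)^2$. Together with (3), this gives $\Delta^2/\alpha\le\frac4\pi(\sqrt2\gamma+8\zeta)^2$. The right half-space gives the same bound for $\Delta^2/(1-\alpha)$. These two quantities sum to $\sigma^2$, so

$$\sigma\le24(\gamma+\zeta)/\sqrt\pi.\tag{4}$$

Finally we find a good split on $t$. Let $D(v)$ be $a_0-b_0$ for the split $t\le v$, and let $\bar q$ be the mean of $q$ on $I$. Then $D$ is the integral of

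$$\frac{1+q(v)}{|I|(1+\bar q)}-\frac{1-q(v)}{|I|(1-\bar q)}=\frac{2(q(v)-\bar q)}{|I|(1-\bar q^2)}.$$

In Case 1, Lemma 2 shows that the increments of $D$ over the two halves of $J$ differ by at least $2|J|h_j/|I|\ge h_j/6$. Thus $|D|\ge h_j/24$ at an endpoint or at the midpoint of $J$. By (i), some central split has advantage

$$\Delta^*\ge(A\gamma+N^{-1/4})/24-16\zeta.$$

Meanwhile (4) is at most $84(\gamma+\zeta)$. Since $\sqrt\rho A/24>84$ and $\zeta\le4N^{-3/8}$, this is less than $\sqrt\rho\,\Delta^*$ when $K_0$ is large.

In Case 2, $q=-1$ on $J$, so $D$ changes by at least $|J|/|I|\ge1/12$ across $J$. Some central split therefore has $\Delta^*\ge1/24-16\zeta$. Again (4) is less than $\sqrt\rho\,\Delta^*$ when $K_0$ is large.

By Lemma 1, the node is split on $t$, and its children are slabs. Starting from the root and following $t_0$, we thus reach a slab that has at most three leaves or has $n|I|<K$. In the second case, the bound on its instances is immediate if $n<K$. Otherwise enlarge $I$ to length $K/n$. Typicality bounds the count by $(\sqrt K+\sqrt2K^{1/8})^2\le2K$. ∎

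For a given $n$, the *standard choice* of the $h_j$ takes equality in (i) and sets the remaining terms to zero. For $K\ge24$, summing a geometric series gives

$$\sum_jh_j^2\le2A^2\gamma^2\log_2n+24/\sqrt K.\tag{5}$$

We also need to turn a bound on leaves into a bound on error. Suppose $|\int_Rs|\le\beta$ for every box $R\subseteq Z$. A classifier $g:Z\to\{-1,1\}$ that is constant on each of at most $2K$ boxes partitioning $Z$ satisfies

$$\mathrm{vol}\{g\ne s\}=\tfrac12\Big(1-\int_Z gs\Big)\ge\tfrac12(1-2K\beta).\tag{6}$$

### 3.3. Behavior in three or more dimensions

For $d\ge3$, let $C_k$ be the checkerboard concept with pattern

$$s(z)=(-1)^{\lfloor2kz_1\rfloor+\lfloor2kz_2\rfloor}.$$

The concept $C_1$ is exclusive-or, which a tree with four leaves represents exactly. We say that a tree has *data thresholds* if each threshold is an attribute value of one of the node's instances, or the mean of two such values.

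**Theorem 2.** *Fix $d\ge3$, $0<\rho\le1$, and $0<\theta\le1/2$. There are an integer $k$ and a constant $c>0$ for which the following hold. All the densities take values in $[1-\theta,1+\theta]$, and for each $n$ each error bound holds with probability at least $1-\theta$.*

*(a) For every $n$ there is a density under which every $\rho$-greedy tree for $C_k$ has error at least $1/2-\theta$.*

*(b) For every $n$ there is a density under which every $\rho$-greedy tree for $C_1$ with data thresholds has error at least $c$.*

*(c) There is a single density under which, for every $n\ge2$, every $\rho$-greedy tree for $C_1$ with data thresholds has error at least $c(\ln n)^{-16}$.*

**Proof.** Apply Theorem 1 with $\theta'=\theta/2$ in place of $\theta$ and with $\omega=1$. A half-space leaves $z_1$ or $z_2$ unrestricted, so every checkerboard is $0$-hidden. By (5), the standard choice satisfies the hypothesis of Lemma 2 for some $K$ that depends on neither $n$ nor $k$.

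For (a), inequality (6) applies with $\beta=1/(4k^2)$. Choose $k$ so that $2K\beta\le\theta'$. Integrating over $G$ gives error at least $(1-\theta')^3/2\ge1/2-\theta$.

For (b), put $\tau=\theta'^2/(48K^2)$. Call $t_0$ *lucky* if two training instances, possibly the same one, have $t$-coordinates within $K/n$ of $t_0$ and have a mean $z_1$-value or $z_2$-value within $\tau$ of $1/2$. The expected number of ordered pairs meeting the first condition is at most $6K^2$. Given $t$, each of $z_1$ and $z_2$ is uniform, so such a pair meets the second condition with probability at most $8\tau$. Thus $t_0$ is lucky with probability at most $\theta'^2$. By Markov's inequality, with overall probability at least $1-\theta$ the points of $G$ that are not lucky have measure at least $1/2$.

Fix such a point and any values of $z_3,\dots,z_{d-1}$. Consider the slab supplied by Theorem 1.

If $n|I|<K$, no threshold in its subtree cuts the square $[1/2-\tau,1/2+\tau]^2$. Half of this square, an area of $2\tau^2$, is misclassified.

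If the slab has at most three leaves, then two of any four points $(1/2\pm u,1/2\pm v)$ share a leaf. Since leaves are boxes, that leaf contains two of these points with different labels. Integrating over $0<u,v<1/2$ shows that an area of at least $1/4$ is misclassified.

The error is therefore at least $\tau^2/2$, which is a constant times $K^{-4}$.

For (c), use $h_j=c_1/(j+1)$, with $c_1>0$ small enough for Lemma 2. This decoy does not depend on $n$. For $K\ge24$, the indices in (i) satisfy $j+1\le\log_2n$. Hence (i) holds once $K\ge12(\log_2n/c_1)^4$. The proof of (b), with $K=O(\ln^4n)$, gives the result. ∎

### 3.4. Behavior in the plane

In the plane, $z$ has one coordinate and no pattern is $0$-hidden. However, (5) allows $\gamma$ to be of order $1/\sqrt{\ln n}$. We achieve this with $O(\sqrt{\ln n})$ stripes by making the stripes narrower near the edges.

**Theorem 3.** *Fix $0<\rho\le1$ and $0<\theta\le1/2$. There are $c>0$ and $n_0$ such that, for all $L,B\ge2$ and $n\ge n_0$, some problem in $\mathcal P(L,B)$ has the following property. With probability at least $1-\theta$, every $\rho$-greedy tree has error at least*

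$$c\,\min\!\Big(1,\frac{LB}{\sqrt{\ln n}}\Big).$$

*The concept is a union of $O(\sqrt{\ln n})$ disjoint axis-parallel rectangles.*

**Proof.** For an integer $k$, divide $[0,1/2]$ into blocks at the points $u_i=i^2/(2k^2)$, $0\le i\le k$. Let $s=1$ on the first half of each block and $s=-1$ on the second. Extend $s$ by $s(1-u)=s(u)$. For $u_{i-1}\le u\le u_i$,

$$\Big|\int_0^us\Big|\le u-u_{i-1}\le2\sqrt u\,(\sqrt{u_i}-\sqrt{u_{i-1}})=\frac{\sqrt{2u}}k.$$

By symmetry, $s$ is $\gamma$-hidden with $\gamma=2/k$, and (6) applies with $\beta=2/k$.

Take $K$ to be a large constant and $k=\lceil c_2\sqrt{\ln n}\rceil$, with $c_2\ge2$ a large constant. Then (5) is at most $\eta^3/100$, so the standard choice is allowed. Let $\omega$ be the largest power of $1/2$ not exceeding $\min(1/2,LB/(32k))$. Since $LB\ge4$, there is an $n_0$ independent of $L$ and $B$ beyond which (ii) holds and $k\ge8K$.

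Theorem 1 and (6) now give, with probability at least $1-\theta$, error at least $(1-\theta)^2\omega/4$. This has the required order.

It remains to place the problem in $\mathcal P(L,B)$. The density vanishes where $t>\omega$ and $s=1$. We may therefore take the concept to be the closure of $[0,\omega]\times\{s=1\}$.

Put $w=2\omega/B\le\omega$. Reparametrize $t$ by mapping $[0,\omega]$ linearly onto $[0,w]$ and $[\omega,1]$ linearly onto $[w,1]$. An increasing reparametrization preserves all gains and errors. The new density is at most $2\omega/w=B$ on the first part and at most $2$ on the second.

The new concept consists of $2k$ disjoint rectangles of width $w$ and total height $1/2$. Its boundary length is $4kw+1\le L/4+1<L$. ∎

## 4. Matching the planar bound

We now show that the order in Theorem 3 cannot be increased. In the plane, most small nodes are thin, and the labels along a thin node usually change only a few times. This supplies a useful split.

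### 4.1. Description of the guarded algorithm

The algorithm in Table 1 maximizes gain but refuses very small branches.

*Table 1.* The guarded algorithm, at a node with $m$ of the $n$ instances.

> 1. Permit a split if each side receives at least $\max(\sqrt m,\ \ln^2n)$ instances.
> 2. **if** the node is pure or has no permitted split
>    **then** make it a leaf with its majority label
>    **else** use a permitted split of largest gain and process both children.

For $n\ge8$ its trees are $1$-greedy. A node with four leaves has $m\ge4\ln^2n\ge16$, so all its central splits are permitted.

### 4.2. Analysis of the guarded algorithm

**Lemma 4.** *Suppose an impure node has $m\ge12$ instances with distinct values of some attribute, and their labels change at most $M$ times in that attribute's order. Then some central split has advantage at least $1/(12M)$.*

**Proof.** Move the threshold past the instances one at a time. The quantity $a-b$ rises by at least $1/m$ at each positive instance and falls by at least $1/m$ at each negative one. There are at least $m/3$ steps between the first and last central splits, and they form at most $M+1$ runs of equal labels. Across one run, $a-b$ changes by at least $1/(3(M+1))$. At one end of that run, $|a-b|\ge1/(6(M+1))\ge1/(12M)$. ∎

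Following Kearns and Mansour (1999), we measure progress by $W(R)$, the geometric mean of the numbers of positive and negative instances in a node $R$. We weight it by a power of the node's size.

**Lemma 5.** *Let $0<g\le1$ and $\lambda=g^2/300$. If a split of an impure node $R$ into $R_1$ and $R_2$ has score at least $g$, then*

$$\frac{W(R_1)}{(\#R_1)^\lambda}+\frac{W(R_2)}{(\#R_2)^\lambda}\le\frac{W(R)}{(\#R)^\lambda}.$$

**Proof.** The claim is equivalent to

$$\alpha^{-\lambda}\sqrt{ab}+(1-\alpha)^{-\lambda}\sqrt{(1-a)(1-b)}\le1.$$

By symmetry assume $\alpha\le1/2$, and put $u=\alpha+\Delta$. Then $\min(a,b)\le\alpha$ and $\max(a,b)\le u$. Without the powers of $\alpha$ and $1-\alpha$, the left side falls short of $1$ by

$$1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\ge\tfrac12(\sqrt a-\sqrt b)^2\ge\frac{\Delta^2}{8u}.$$

Bernoulli's inequality gives $\alpha^{-\lambda}\le1+4\lambda\alpha^{-1/4}$ and $(1-\alpha)^{-\lambda}\le1+2\lambda\alpha$. The powers therefore add at most

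$$4\lambda\alpha^{1/4}\sqrt u+2\lambda\alpha\le6\lambda\alpha^{1/4}\sqrt u.$$

It suffices to show that $48\lambda\alpha^{1/4}u^{3/2}\le\Delta^2$. Put $v=\sqrt2\Delta/g$. The bound on the score gives $\sqrt\alpha\le v$, and hence $u\le2v$. Thus

$$48\lambda\alpha^{1/4}u^{3/2}\le48\cdot2^{3/2}\lambda v^2\le272\lambda\Delta^2/g^2\le\Delta^2.\qquad∎$$

**Theorem 4.** *There is an absolute constant $c'$ such that, for all $L,B\ge2$, all $n\ge2$, and every problem in $\mathcal P(L,B)$, the guarded algorithm has error at most $c'LB/\sqrt{\ln n}$ with probability at least $1-1/n$.*

**Proof.** We may assume that $n$ is large and that $LB\le\sqrt{\ln n}$. With probability one, no two instances share an attribute value.

Let $\Gamma$ be the concept's boundary, and let $\ell(R)$ be the length of $\Gamma\cap R$. The number of points in which a vertical line meets $\Gamma\cap R$, integrated over the position of the line, is at most $\ell(R)$. The same holds for horizontal lines (Federer, 1969, 2.10.11).

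Put $r=n^{-1/3}$. Let $U$ be the set of points joined to $\Gamma$ by a horizontal or vertical segment of length at most $r$. The fact just stated shows that $U$ has area at most $4rL$.

Apply (1), with $x=4\sqrt{\ln n}$, to $U$ and to the sets $R$, $R\cap C$, and $R\setminus C$ for all rectangles $R$ on a grid of mesh $n^{-2}$. Any rectangle lies between two grid rectangles whose expected counts differ by at most $1$. Hence, with probability at least $1-1/n$,

$$\#Q\le2n\mu(Q)+50\ln n\quad\text{and}\quad n\mu(Q)\le2\,\#Q+50\ln n\tag{7}$$

hold for $Q=U$ and for $Q=R$, $R\cap C$, $R\setminus C$, with $R$ any axis-parallel rectangle. Assume (7) from now on.

The tree has at most $n/\ln^2n$ leaves. If it misclassifies $E$ training instances, summing (7) over the leaves shows that its error is at most $2E/n+50/\ln n$. We need only bound $E$.

Call the maximal nodes with at most $n^{1/4}$ instances *entry nodes*. They are disjoint, and each has at least $n^{1/8}$ instances by step 1 of the algorithm. At a node with at least $n^{1/16}$ instances, all central splits are permitted. In particular, every leaf outside the entry nodes is pure.

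Set aside the entry nodes that contain a training instance in $U$ or have both sides longer than $r$. There are at most $\#U+r^{-2}=O(LBn^{2/3})$ of these. They contribute $O(LBn^{11/12})$ to $E$.

Let $R$ be any other entry node. By symmetry assume that its width $w$ is at most $r$. Let $M(R)$ be the number of label changes when its instances are listed by height. Since none of them lies in $U$, they can be moved horizontally onto any vertical line through $R$ without meeting $\Gamma$. Each such line must therefore meet $\Gamma\cap R$ at least $M(R)$ times, and so $wM(R)\le\ell(R)$. By (7), $\#R\le4n\mu(R)\le4nBw$. Summing over these entry nodes gives

$$\sum_R\#R\cdot M(R)\le4nLB.\tag{8}$$

If $M=M(R)$ is zero, then $R$ is pure. Otherwise every descendant of $R$ also has at most $M$ label changes by height. By Lemmas 4 and 1, the splits at $R$ and at its impure descendants with at least $n^{1/16}$ instances have score at least $1/(12M)$.

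Apply Lemma 5 repeatedly with $\lambda=1/(43200M^2)$. Stop at the first descendants $R'$ that are pure or have fewer than $n^{1/16}$ instances. Pure nodes have $W=0$, so

$$\sum_{R'}W(R')\le W(R)\Big(\frac{n^{1/16}}{n^{1/8}}\Big)^{\lambda}\le\#R\cdot e^{-\lambda(\ln n)/16}\le\#R\cdot\frac{832M}{\sqrt{\ln n}}.$$

The last step uses $e^{-x}\le x^{-1/2}$.

Because leaves take majority labels, the training mistakes within $R'$ number at most the size of its smaller class, which is at most $W(R')$. Summing with (8) gives $E=O(nLB/\sqrt{\ln n})$. ∎

### 4.3. Consequences of the theorems

Fix $\rho$ and a confidence parameter $\delta\le1/2$.

1. For $L,B\ge2$ and $\epsilon$ below a constant, every algorithm that outputs $\rho$-greedy trees has sample requirement $\exp(\Omega((LB/\epsilon)^2))$ on $\mathcal P(L,B)$. Polynomial dependence fails separately in $1/\epsilon$, in $L$, and in $B$.
2. In the same range, the guarded algorithm's sample requirement is $\exp(\Theta((LB/\epsilon)^2))$.
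3. For $d\ge3$ and each $\epsilon<1/2$, there is one checkerboard on which the sample requirement of $\rho$-greedy trees, over densities between $1/2$ and $3/2$, is infinite. The nearest neighbor rule has expected error $O(n^{-1/d})$ on these problems, since it errs at a point only if the ball reaching from that point to the boundary is empty.
4. Every concept in our lower bounds is represented exactly by a small tree. The failure comes from the greedy choice of splits.

## 5. Discussion and summary

### 5.1. Limitations

The lower bounds cover trees with or without limits on branch size, but the upper bound is proved only for the guarded algorithm. We do not know whether unrestricted gain maximization attains the same planar rate.

The lower bounds do not cover lookahead, multi-attribute splits, ensembles, conversion to rules, or pruning that raises a subtree into its parent's place. They thus concern the greedy procedure underlying the C4 family, and not every option of those programs.

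Except in Theorem 2(c), the hard distribution depends on $n$, as is appropriate for a worst-case sample requirement. We do not claim inconsistency under any fixed density. Our constants are large, and the exponent $16$ has not been optimized.

### 5.2. Summary and future directions

A small boundary and a bounded density give IB1 a polynomial sample requirement. Under the same assumptions, the best requirement among the greedy tree algorithms studied here is exponential in $(LB/\epsilon)^2$ in the plane. In three dimensions it can be infinite.

Our construction needs the decoy attribute to be available at every node. It would be useful to learn whether sampling a subset of the attributes at each node, as random forests do, restores a polynomial guarantee.

## References

Aha, D.W., Kibler, D., & Albert, M.K. (1991). Instance-based learning algorithms. *Machine Learning, 6*, 37–66.

Biau, G., Devroye, L., & Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research, 9*, 2015–2033.

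Blanc, G., Lange, J., Qiao, M., & Tan, L.-Y. (2021). Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819.

Blanc, G., Lange, J., & Tan, L.-Y. (2020). Top-down induction of decision trees: Rigorous guarantees and inherent limitations. *Innovations in Theoretical Computer Science*. arXiv:1911.07375.

Breiman, L., Friedman, J.H., Olshen, R.A., & Stone, C.J. (1984). *Classification and regression trees.* Belmont, CA: Wadsworth.

Cattaneo, M.D., Klusowski, J.M., & Tian, P.M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chi, C.-M., Vossler, P., Fan, Y., & Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics, 50*, 3415–3438.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition.* New York, NY: Springer.

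Federer, H. (1969). *Geometric measure theory.* New York, NY: Springer.

Kearns, M., & Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences, 58*, 109–128.

Klusowski, J.M., & Tian, P.M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association, 119*, 525–537.

Mazumder, R., & Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Okamoto, M. (1959). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics, 10*, 29–35.

Quinlan, J.R. (1986). Induction of decision trees. *Machine Learning, 1*, 81–106.

Quinlan, J.R. (1996). Improved use of continuous attributes in C4.5. *Journal of Artificial Intelligence Research, 4*, 77–90.

Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics, 43*, 1716–1741.

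Tan, Y.S., Klusowski, J.M., & Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
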